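# A Counting Proof of the Matched Isolation Law for Identification under Bounded Answer Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner queries a finite table to find a hidden class, and at most $e$ answers may be false. Lex proved that a noiseless strategy of depth $d$, together with an isolation witness of size $d+1$, fixes the optimal number of queries at $(d+1)e+d$ for every $e$. We give a shorter proof of this law and of the exact value of a witness under unequal error budgets. The adversary gives fixed majority answers until the next one would single out a class, and then tells the truth about the class that was about to be eliminated. Counting the answers in this one play gives the lower bound. The proof needs no induction over game states, no case distinction and no recurrence. A weighted form of the count also gives an exact law on a table with no matching isolation witness.

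**Keywords:** exact learning, liar games, query complexity, adversary arguments, isolation witnesses

# 1 Introduction

One row of a known finite table is hidden. A learner asks for its entries one at a time, and up to $e$ of the replies may be wrong. The problem is to find how many questions the best learner needs in the worst case.

This is a restricted-query form of the Rényi–Ulam game, surveyed by Pelc [1]. Lex [2] gave a condition that settles it for all $e$ at once. An *isolation witness* is a set of rows among which every question has at most one dissenter. If the table has a noiseless strategy of depth $d$ and a witness of $d+1$ rows, the optimum is $(d+1)e+d$. This *matched isolation law* [2, Theorem 18] rests on an exact formula for the game on a witness with unequal budgets [2, Theorem 17].

## 1.1 Contributions

We prove both theorems in full, directly from the definitions. The proof reads the optimum as

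$$
\underbrace{e}_{\text{false answers}}\;+\;\underbrace{d(e+1)}_{\text{true answers}}.
$$

For the upper bound, each of $d$ questions is settled by $e+1$ true answers. For the lower bound, we exhibit a play in which the adversary tells all $e$ lies, none of them counts against a rival of the target, and each of $d$ rivals takes $e+1$ answers of its own to eliminate.

The contribution is this lower-bound proof for arbitrary witnesses and budgets (Section 3.2), with a weighted extension as a by-product (Section 4). The upper bound is due to Maharjan and Watson [3] in the binary case. Changing the answer that would have ended a play is an idea found in Fraknói et al. [4, Lemma 7]. Section 6 describes these precedents.

# 2 Finite Identification with Errors

## 2.1 Tables and Games

A *table* is a map $A:\mathcal Q\times\mathcal C\to\mathcal Y$, where $\mathcal Q$ is a finite set of *probes* and $\mathcal C$ is a finite set of *classes*. As in [2], any two classes are assumed to differ on some probe.

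**Definition 1** (Game with individual budgets) Let $L\subseteq\mathcal C$, and give each $c\in L$ an integer budget $r(c)\ge0$. The adversary holds a target $c^*\in L$. A deterministic learner asks probes adaptively, with repetition allowed. At most $r(c^*)$ answers may differ from the true value $A(q,c^*)$, and a false answer need not occur in the table. The learner *succeeds* if it always halts and names $c^*$. The *value* $V(L,r)$ is the least worst-case number of probes of a successful learner.

We write $\mathrm{OPT}_A(e)$ for the value when $L=\mathcal C$ and every budget is $e$. A *noiseless strategy of depth $d$* is a learner that succeeds for $e=0$ with at most $d$ probes. When $|L|\le1$ there is nothing to ask, and the value is zero.

## 2.2 Charges

A class $c\in L$ is *live* while at most $r(c)$ answers have disagreed with it. An answer *charges* each live class with which it disagrees. Thus $c$ is eliminated by its $(r(c)+1)$st charge and is never charged again.

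Any live class could have been the target from the start, with the same answers given. Hence **a successful learner cannot halt while two classes are live**.

# 3 The Matched Isolation Law

## 3.1 Repetition

**Lemma 2** (Repetition bound) *If $A$ has a noiseless strategy of depth $d$, then $\mathrm{OPT}_A(e)\le d(e+1)+e$.*

*Proof* Run the strategy, repeating each of its probes until some answer has appeared $e+1$ times. That answer is true, so the strategy finds the target. The whole run contains at most $d(e+1)$ true answers and at most $e$ false ones. $\square$

## 3.2 Isolation Witnesses

**Definition 3** (Isolation witness [2]) A set $\mathcal I$ of at least two classes is an *isolation witness* if every probe $q$ has an answer $z(q)$ that disagrees with at most one member of $\mathcal I$. We fix such a *majority answer* for each probe.

**Theorem 4** (Value of a witness; [2, Theorem 17]) *Let $L$ be a subset of an isolation witness, with $|L|\ge2$ and arbitrary budgets $r$. Put $W=\sum_{c\in L}(r(c)+1)$. Then $V(L,r)=W-1$.*

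*Proof* *Upper bound.* While two classes are live, ask a probe on which they differ. Every answer makes at least one charge. Before the last probe two classes are still live, so at most $W-2$ charges have been made. There are therefore at most $W-1$ probes.

*Lower bound.* Take a successful learner of finite depth, and answer $z(q)$ for as long as this leaves at least two classes live. The learner cannot halt meanwhile, so it reaches a probe where $z(q)$ would leave fewer. Since $z(q)$ charges at most one class, exactly two classes are live at that moment, and $z(q)$ would eliminate one of them, say $b$. So $b$ has been charged exactly $r(b)$ times. Answer this probe, and every later one, truthfully for $b$.

When the learner halts, $b$ is still live, so every other class $c$ has been charged $r(c)+1$ times. No answer charged two classes: before the switch by the choice of $z$, and afterwards because $b$ had only one live rival. The number of answers is therefore at least

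$$
r(b)+\sum_{c\in L\setminus\{b\}}(r(c)+1)=W-1. \qquad\square
$$

## 3.3 Matching the Bounds

**Theorem 5** (Matched isolation law; [2, Theorems 17 and 18]) *An isolation witness of size $k$ forces $\mathrm{OPT}_A(e)\ge k(e+1)-1$ for all $e\ge0$. If $A$ also has a noiseless strategy of depth $d=k-1$, then*

$$
\mathrm{OPT}_A(e)=(d+1)e+d\qquad\text{for all } e\ge0 .
$$

*In particular, that noiseless strategy is optimal.*

*Proof* A learner that succeeds for all targets succeeds for those in the witness, so Theorem 4 with $r\equiv e$ gives the inequality. For $k=d+1$ it meets the bound of Lemma 2. The last assertion is the case $e=0$. $\square$

*Example 1* (The switch) Take classes $c_1,c_2,c_3$ with $e=1$, and let $q_i$ ask whether the target is $c_i$. The majority answer is always "no". Suppose the learner begins $q_1,q_1,q_2,q_2$. Three answers of "no" eliminate $c_1$ and charge $c_2$ once. A fourth would leave only $c_3$, so the adversary adopts $b=c_2$ and says "yes". This is the first charge to $c_3$, and a fifth probe is needed.

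# 4 Weighted Witnesses

The proof of the main theorem is complete. This section shows that the same adversary applies when several classes may dissent on one probe.

**Proposition 6** (Weighted lower bound) *Let $|\mathcal C|\ge2$. Suppose $z:\mathcal Q\to\mathcal Y$ and $\lambda:\mathcal C\to[0,1]$ satisfy*

$$
\sum_{c:\,A(q,c)\ne z(q)}\lambda(c)\le1\qquad\text{for every probe } q .
$$

*Put $\Lambda=\sum_c\lambda(c)$. Then $\mathrm{OPT}_A(e)\ge\Lambda(e+1)-1$ for all $e\ge0$.*

*Proof* Run a successful learner of finite depth against $z$, and let the $n$th answer be the first to leave fewer than two classes live. Choose distinct classes $a,b$ that are live just before it, taking $a$ to be the survivor if there is one. Let $s\ge1$ be the number of further charges needed to eliminate $a$ just before that answer.

The $n$ answers charge $a$ at least $e+1-s$ times and every other class $e+1$ times. Each answer charges total weight at most one, so

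$$
n\ge\Lambda(e+1)-\lambda(a)s\ge\Lambda(e+1)-s .
$$

Now replay the first $n-1$ answers and continue truthfully for $b$. The learner cannot halt before $a$ is eliminated, so this play has at least $n-1+s\ge\Lambda(e+1)-1$ answers. $\square$

*Example 2* (An exact law without a matching isolation witness) Take classes $c_0,\dots,c_4$ and a probe $q_S$ for each two-element set $S\subseteq\{1,2,3,4\}$. Let $A(q_S,c_i)$ equal $i$ if $i\in S$, and $0$ otherwise. This is an instance of the Set Cover table in [2, Proposition 36].

The probes $q_{\{1,2\}}$ and $q_{\{3,4\}}$ form a noiseless strategy of depth two. Choosing $z\equiv0$, weight $1$ on $c_0$ and weight $1/2$ on the other classes gives $\Lambda=3$. Lemma 2 and Proposition 6 yield $\mathrm{OPT}_A(e)=3e+2$ for all $e$.

There is no isolation witness of size three. Any triple contains two classes $c_i,c_j$ with $i,j\ge1$, and $q_{\{i,j\}}$ takes three different values on it.

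# 5 Discussion

Lex's lower bound shows that from every state, and for every probe, some reply lowers a potential by at most one. That potential drops to zero when a single class remains, however much budget the class has left. The endgame therefore needs its own cases.

Here the target is chosen to be a class with no budget left. The final number of charges to every class is then known, and it is enough to add them up. The replies are among those that Lex's argument permits, but they no longer have to be justified state by state. Table 1 compares the proofs.

**Table 1** Ingredients of the two proofs.

| Step | Proof in [2] | Proof here |
|---|---|---|
| Adversary | Cases for a constant probe, three or more live classes, two with budget left, and two without | Fixed answers, then one switch |
| Lower bound | Potential on states and induction on the query horizon | One sum over one play |
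| Upper bound from a noiseless strategy | Decreasing thresholds, a two-parameter recurrence and induction on height | Count of true and false answers |
| Upper bound on a witness | Every answer makes a charge | The same argument |

The pair bound $2e+1$ and the blind-triple bound $3e+2$, which also have their own inductive proofs in [2, Appendix A.4], are the cases $k=2$ and $k=3$ of Theorem 5.

# 6 Related Work

### *Fault-tolerant decision trees.*

The Boolean model is due to Kenyon and Yao [5]. Maharjan and Watson proved the bound of Lemma 2 in that model and showed that it is tight for AND [3, Lemma 2 and Observation 3]. We cite these two results as they are reported in [2]. Repeating a question until $e+1$ answers agree is a standard device, and we claim no novelty for Lemma 2 or its proof.

### *Search with small sets.*

For singleton questions on $k$ items with equal budgets, the value is $k(e+1)-1$. Lex attributes the one-lie case to Meng et al. [6], and Fraknói et al. [4, Section 2] note the general formula.

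Lemma 7 of [4] is the closest precedent for our switch. For subset questions, it shows that a play whose survivor has $j$ unused lies is at least $j$ questions shorter than the worst case. Its proof returns to the penultimate state and tracks the possible successor states, and it serves as a step towards a convexity lemma. We instead continue truthfully for the class about to be eliminated, which works for arbitrary many-valued probes and leads directly to the exact count.

### *Finding a maximum with lies.*

Ravikumar et al. [7] proved that finding the largest of $n$ elements with $e$ lies takes exactly $(e+1)n-1$ comparisons. The familiar adversary for that problem also answers from a fixed source and then defects to a surviving rival. There the source is a genuine ordering, whose maximum is never charged before the switch. The majority answers of an isolation witness need not describe any class, as Example 1 shows, so all classes may be charged. The choice of switching time in Theorem 4 accommodates this.

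### *Covering bounds.*

When $z$ is a row of the table, the constraints in Proposition 6 are those of the dual program for Lex's truthful-path bound [2, Section 7.2]. Giving that row weight one improves the dual bound at the initial state by $e$.

# 7 Limitations

The results concern deterministic learners and worst-case cost. The proof does not help to find a witness or a shallow noiseless strategy. We do not revisit the certificate formats or experiments of [2], and we do not claim that weighted witnesses give the optimum for every table.

# 8 Conclusion

The matched isolation law follows from counting answers. Repetition uses at most $e$ false and $d(e+1)$ true answers. An adversary that sides with the majority until the last possible moment forces that many.

## References

[1] Pelc, A.: Searching games with errors—fifty years of coping with liars. Theoretical Computer Science **270**, 71–109 (2002)

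[2] Lex, V.: Proof-carrying optimality for finite identification under bounded adversarial answer errors. Research Square preprint (2026). https://doi.org/10.21203/rs.3.rs-11052076/v1

[3] Maharjan, R., Watson, T.: Complexity of fault tolerant query complexity. In: FSTTCS 2022. LIPIcs, vol. 250, pp. 26:1–26:11 (2022)

[4] Fraknói, Á.X., Márton, D.Á., Simon, D.G., Lenger, D.A.: On the Rényi–Ulam game with restricted size queries. Discrete Optimization **48**, 100772 (2023). Numbering follows arXiv:2104.01664

[5] Kenyon, C., Yao, A.C.: On evaluating Boolean functions with unreliable tests. International Journal of Foundations of Computer Science **1**(1), 1–10 (1990)

[6] Meng, K., Lin, C., Yang, Y.: Minimum number of queries for an adaptive liar search game with small sets. Discrete Optimization **10**(4), 233–240 (2013)

[7] Ravikumar, B., Ganesan, K., Lakshmanan, K.B.: On selecting the largest element in spite of erroneous information. In: STACS 1987. Lecture Notes in Computer Science, vol. 247, pp. 88–99 (1987)
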